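# On the Joint Recovery of Small Communities and Their Features

Claude

*Autonomous unpublished manuscript*

***Abstract*—Yoon, Lee and Suh gave an efficient algorithm that recovers $K$ communities and their binary features from a block model graph and sparse noisy ratings, provided every community has linear size. We study how far this size assumption can be relaxed. Our model has fixed $K$, community sizes of order $n^{\gamma_k}$ with at least one linear, and $m=n^\mu$ items with $\mu<1$. Nodes have logarithmically many edges and ratings, feature columns are i.i.d. with full support, and the parameters are known. We find the information-theoretic limit and a second explicit threshold $\mu^*$. Strictly inside the information limit, exact recovery takes polynomial time if $\mu<\mu^*$. If $\mu>\mu^*$, exhaustive search succeeds, but no polynomial of degree $m^{1-\varepsilon}$ estimates the features consistently. For every $\gamma<1$, this gap occurs with two communities of sizes about $n$ and $n^\gamma$, on instances that exceed the threshold of Yoon, Lee and Suh by any prescribed factor.**

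***Index Terms*—Community recovery, Stochastic Block Model, Matrix completion, Low-degree polynomials, Computational gaps**

## I. Introduction

In a social recommendation system, one observes a graph of $n$ users and a few noisy ratings from each user. Every community has a feature vector recording its opinion of $m$ items. Yoon, Lee and Suh [1] studied the exact recovery of the communities together with these vectors. They gave a threshold $\Lambda>1$ above which an efficient algorithm succeeds, assuming that each community has $\Omega(n)$ members.

That assumption excludes niche communities. With logarithmic degrees, most members of a community of size $n^\gamma$, $\gamma<1$, have no neighbor in their own community. The natural way to find them is through their feature vector, which must itself be learned from them. We ask when this circle can be broken efficiently.

We consider a fixed number of communities of sizes $\Theta(n^{\gamma_k})$ and $m=n^\mu$ items, in the model of Sec. II. The answer depends on $\gamma_{\min}:=\min_k\gamma_k$ and on two explicit constants, $\Delta$ and $\mu^*\le\gamma_{\min}$.

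| Parameters | Result |
|---|---|
| $\Delta>0$ or $\mu>\gamma_{\min}$ | Exact recovery is impossible (Theorem 1). |
| $\Delta<0$ and $\mu<\mu^*$ | Exact recovery takes polynomial time (Theorem 2). |
| $\Delta<0$ and $\mu^*<\mu<\gamma_{\min}$ | Time $2^{Km}n^{O(1)}$ suffices (Theorem 1), but degree $m^{1-\varepsilon}$ does not (Theorem 3). |

In the last regime, the features are easy to find given the communities, and the communities are easy to find given the features. Only the joint problem is obstructed.

Theorem 3 is an unconditional statement about polynomial estimators, and it is not a lower bound for all algorithms. Under the usual heuristic that degree $D$ corresponds to time $e^{\tilde\Theta(D)}$ [11], [12], it suggests that the running time jumps at $\mu^*$ from polynomial to essentially that of exhaustive search.

Sec. II formulates the problem. Sec. III gives the information limit, Sec. IV the algorithm, and Sec. V the matching lower bound. Sec. VI contains examples, and Sec. VII concludes.

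### A. Related works

The joint problem was introduced for two equal communities in [2] and extended to unequal linear sizes in [1]. Later work treats richer rating alphabets [3], hierarchical communities [4] and item graphs [5], again with communities of linear size.

Abbe and Sandon [6] introduced degree profiles and the Chernoff–Hellinger divergence, and [7], [8] extended them to node attributes. When all communities have linear size, our condition $\Delta<0$ is their criterion, and we claim no novelty for that case. A single sublinear community is studied in [9], and with side information of known distribution in [10]. In our problem that distribution contains $m$ unknown bits per community, which is the source of the gap.

Schramm and Wein [11] proved low-degree bounds for estimation through cumulants. We use the dual certificate method of Sohn and Wein [12], and we follow their planted submatrix argument in switching off the nodes that a certificate involves. Degree $o(n)$ was recently reached for the spiked Wigner model [13]. Our certificate applies to dependent labels, so the graph can be processed without any degree restriction. To our knowledge, the threshold $\mu^*$ is new on both the algorithmic side and the lower-bound side.

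### B. Notations

- $[t]:=\{0,\dots,t-1\}$, and $d(\cdot,\cdot)$ is Hamming distance.
- $C(i)$ is the label of node $i$, and $C_k$ is community $k$.
- $u_k\in\{\pm1\}^m$ is the feature of community $k$. The *column* of item $j$ is $u(j):=(u_k(j))_{k\in[K]}$, and $u_A:=(u_k)_{k\in A}$.
- "W.h.p." means with probability $1-o(1)$. The letter $c$ denotes a positive constant that may change between uses.
- $B:=\lceil\log\log n\rceil$.

## II. Problem Formulation

**Definition 1 (model).** Fix $K\ge2$, exponents $\gamma_k\in(0,1]$ and weights $c_k>0$. The set $L:=\{k:\gamma_k=1\}$ of *large* communities is nonempty, and $\sum_{l\in L}c_l=1$. Fix also $\mu\in(0,1)$, $a,b,r>0$, $\theta\in(0,\frac12)$, and a distribution $\pi$ on $\{\pm1\}^K$ with full support. Put
$$m:=\lfloor n^\mu\rfloor,\qquad p:=\frac{r\log n}{m},\qquad \rho:=1-2\theta .$$

The labels are i.i.d. with $\Pr(C(i)=k)\propto c_kn^{\gamma_k}$, and we write $s_k:=\mathbb E|C_k|$. Independently, the columns $u(j)$ are i.i.d. with law $\pi$. Given $(C,u)$, the following observations are independent.

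- Two nodes are adjacent in $G$ with probability $a\log n/n$ if their labels agree, and $b\log n/n$ otherwise.
- The rating $Y_{ij}$ equals $u_{C(i)}(j)$ with probability $p(1-\theta)$, equals $-u_{C(i)}(j)$ with probability $p\theta$, and is $0$ (unobserved) otherwise.

This is the observation model of [1] with a random target. Full support ensures that no feature is determined by the others.

**Definition 2 (exact recovery).** An estimator achieves *exact recovery* if, from $(G,Y)$ and the parameters, it outputs $(C,u)$ up to a permutation of $[K]$ w.h.p.

**Definition 3 (aided polynomial).** Let $L\subseteq A\subsetneq[K]$. An *$A$-aided polynomial of degree $D$* is a polynomial of degree at most $D$ in the entries of $Y$. Its coefficients may be arbitrary functions of $G$, of $u_A$, and of all the counts
$$|\{j:u_A(j)=\tau,\ Y_{ij}=y\}|,\qquad i\in[n],\ \tau\in\{\pm1\}^A,\ y=\pm1 .$$

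Every ordinary polynomial of degree $D$ in $(G,Y)$ is of this form.

## III. Achievability and Information Limit

Suppose that the large communities and the features $u_A$ are known. For each node, count its neighbors in each large community, and its ratings of each sign $y$ on the items with $u_A(j)=\tau$. The vector of these counts, divided by $\log n$, is the *profile* of the node.

**Definition 4.** For $L\subseteq A\subseteq[K]$, the mean profile $\nu_k^A$ of community $k$ has coordinates
$$\nu_k^A(l):=\begin{cases}ac_l,&l=k,\\ bc_l,&l\ne k\end{cases}\quad(l\in L),\qquad \nu_k^A(\tau,y):=r\sum_{\omega:\,\omega_A=\tau}\pi(\omega)\frac{1+\rho y\omega_k}{2}.$$
For a nonnegative vector $x$ with the same coordinates, let
$$I(x\|\nu):=\sum_s\Big(x_s\log\frac{x_s}{\nu(s)}-x_s+\nu(s)\Big),\qquad f_k^A(x):=\gamma_k-I(x\|\nu_k^A).$$
We omit the superscript when $A=[K]$. Define
$$\Delta:=\max_{k\ne l}\,\max_x\,\min\{f_k(x),f_l(x)\},\tag{1}$$
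$$\Psi(A):=\max_x\Big\{2\max_{k\notin A}f_k^A(x)-\max_{l\in[K]}f_l^A(x)\Big\},\qquad \mu^*:=\min_{L\subseteq A\subsetneq[K]}\Psi(A).\tag{2}$$
If $L=[K]$, set $\mu^*:=1$.

Taking $x=\nu_k^A$ shows that $\mu^*\ge2\gamma_{\min}-1$. Taking $A=[K]\setminus\{k\}$ shows that $\mu^*\le\gamma_{\min}$. We will often use the identity
$$f_k^A(x)-f_l^A(x)=\gamma_k-\gamma_l+\sum_s\Big(x_s\log\frac{\nu_k^A(s)}{\nu_l^A(s)}-\nu_k^A(s)+\nu_l^A(s)\Big).\tag{3}$$
The rating coordinates of every $\nu_k^A$ sum to $r$, so their constant terms cancel in (3).

**Theorem 1.** *In the model of Definition 1, if $\Delta<0$ and $\mu<\gamma_{\min}$, exact recovery is achievable in time $2^{Km}n^{O(1)}$. If $\Delta>0$ or $\mu>\gamma_{\min}$, every estimator succeeds with probability $o(1)$.*

We need two lemmas, which are also used later.

**Lemma 1.** *Let $X$ be a sum of independent random vectors of fixed dimension. Suppose each is zero or a coordinate unit vector, and is nonzero with probability at most $n^{-c}$. Suppose $\mathbb EX=(\nu+o(1))\log n$ for a fixed positive vector $\nu$. For every constant $T$, uniformly over nonnegative integer vectors $z$ with $\|z\|_1\le T\log n$,*
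$$\Pr(X=z)=n^{-I(z/\log n\,\|\,\nu)+o(1)}.$$
*If $T$ is large enough, then $\Pr(\|X\|_1>T\log n)\le n^{-3}$.*

*Proof.* Let $p_{j,s}$ be the probability that summand $j$ is the $s$-th unit vector, and let $p_j:=\sum_sp_{j,s}$. Then $\Pr(X=z)$ equals $\prod_j(1-p_j)/\prod_sz_s!$ times the sum of $\prod p_{j,s}/(1-p_j)$ over ordered choices of distinct summands, $z_s$ of them for each $s$.

Make these choices one at a time. Previously used summands remove weight $O(n^{-c}\log n)$, so each choice for $s$ contributes $(1+o(1))\nu(s)\log n$. Hence
$$\Pr(X=z)=n^{o(1)}\prod_s n^{-\nu(s)}\frac{(\nu(s)\log n)^{z_s}}{z_s!},$$
and Stirling's formula gives the first claim. The second is a Chernoff bound. ∎

Thus only $(\log n)^{O(1)}$ profiles matter, and sums over profiles cost a factor $n^{o(1)}$.

For the lower bounds, we reveal most of each large community. For $l\in L$, let $R_l$ contain each node of $C_l$ independently with probability $1-1/\log n$. Let $U$ be the set of all other nodes. W.h.p., $|R_l|=(c_l+o(1))n$ and $|U|=\Theta(n/\log n)$. Given such sets, the labels in $U$ are i.i.d., and label $k$ is expected to occur $n^{\gamma_k+o(1)}$ times there.

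**Lemma 2.** *W.h.p., $G$ and $(R_s)_{s\in L}$ have the following property. Let $i\in U$ have $x_s\log n$ neighbors in $R_s$. Whatever the other labels in $U$, changing the label of $i$ from $l$ to $k$ multiplies the joint probability of $(C,(R_s),G)$ by $n^{\zeta+o(1)}$. Here $\zeta$ is the right side of (3) with the sum restricted to $s\in L$.*

*Proof.* W.h.p. all degrees are $O(\log n)$. The number of neighbors of a node in $U$ has bounded mean, so w.h.p. it is $o(\log n)$ for every node.

The probability of having label $k$ and lying in $U$ is $n^{\gamma_k-1+o(1)}$, which gives the term $\gamma_k-\gamma_l$. The edges and non-edges between $i$ and $R_s$ give the term of (3) indexed by $s$. Inside $U$, each edge at $i$ contributes a bounded factor. The non-edges contribute $\exp(O(|U|\log n/n))=\Theta(1)$ in total. ∎

*Proof of Theorem 1.* **Achievability.** This follows from Steps 2 and 3 in Sec. IV-C.

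**Converse.** It suffices to show that w.h.p. the true target has posterior probability at most $n^{-c}$, even given extra information. An estimator names at most $K!$ targets, so it then succeeds with probability at most $K!\,n^{-c}+o(1)$.

Suppose $\Delta>0$. Each difference in (3), with $A=[K]$ and $k\ne l$, is a nonconstant affine function. We can therefore find $k\neq l$ and $x$ with $f_l(x)>f_k(x)>0$. Reveal $u$ and $(R_s)$, and compute profiles using the sets $R_s$.

The nodes of $U$ have independent labels and profiles. By Lemma 1, the expected number with label $k$ and profile $\lfloor x\log n\rfloor/\log n$ is $n^{f_k(x)+o(1)}$, so w.h.p. there is one. A rating $y$ on an item with column $\omega$ has likelihood ratio $\nu_l(\omega,y)/\nu_k(\omega,y)$. By Lemma 2 and (3), relabeling this node as $l$ multiplies the posterior by $n^{f_l(x)-f_k(x)+o(1)}\ge n^c$.

Suppose instead that $\gamma_k<\mu$. W.h.p. community $k$ gives $o(m)$ ratings, so it leaves at least $m/2$ items unrated. Reveal $C$ and all other features. The entries of $u_k$ on these items are then independent, and each takes either sign with probability at least $\min_\omega\pi(\omega)$. The truth has exponentially small posterior probability. ∎

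### A. Intuitive explanation

About $n^{f_k^A(x)}$ members of community $k$ have profile $x$. The condition $\Delta<0$ says that, once all features are known, no profile is shared by two communities.

When only $u_A$ is known, we can still select the nodes with a given profile. If $N_k$ of the $N$ selected nodes belong to community $k$, a spectral method finds $u_k$ when $N_k^2/N\gg m$. The number $\Psi(A)$ is the best exponent of $N_k^2/N$ over all profiles and all unknown communities. The best profile may be atypical for every community.

Each new feature refines the profiles. The condition $\mu<\mu^*$ says that this process never gets stuck.

## IV. Algorithm and Performance Proof

### A. Comparison with the previous work

The algorithm of [1] clusters the graph, estimates features by majority vote, and then refines the labels. An almost exact clustering may miss a small community entirely, so we discover the features one at a time instead. The ingredients are screening before a spectral step, as in [14], diagonal deletion [15], and classification by profiles [6]. We keep the majority vote of [1], [2].

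### B. Algorithm description

Set aside disjoint batches $V_0,\dots,V_{K+1}$ of $\lfloor n/\log n\rfloor$ nodes each, and let $V_*$ be the remaining nodes. Split the items into $B$ nearly equal *folds*.

Let $v=(v_k)_{k\in A}$ be candidate features, with $A\supseteq L$. Assign each $i\in V_*$ to an index $l\in L$ maximizing $\langle Y_i,v_l\rangle$, and call the resulting sets $\hat R_l(v)$. The *$v$-profile* of a node is its profile computed with these sets and with $v$ in place of $u_A$.

The subroutine LIST takes a node set $W_J$ for every fold $J$. It forms
$$M_J:=\sum_{i\in W_J}\big(Y_{i,J}Y_{i,J}^\top-\operatorname{diag}(Y_{i,J}Y_{i,J}^\top)\big),$$
where $Y_{i,J}$ is the vector of ratings of $i$ on $J$. It takes a $(1/\log n)$-net of the unit ball in the span of the top $K$ eigenvectors, and rounds each net point to its sign vector. It returns all concatenations of one sign vector per fold. There are $O(\log n)^{KB}=n^{o(1)}$ of them.

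Put $A_0:=L$. For $1\le t\le K-|L|$, let $k_t\notin A_{t-1}$ and $x^{(t)}$ attain $\Psi(A_{t-1})$, and put $A_t:=A_{t-1}\cup\{k_t\}$. These choices depend only on the parameters. Let $\epsilon_n:=(\log n)^{-1/4}$. A node is *$k$-typical for $v$* if its $v$-profile is within $\epsilon_n$ of $\nu_k$ in every coordinate.

**Algorithm 1**

1. *List candidates.* Run LIST with every $W_J=V_0$, and let $\mathcal L_0$ consist of all $L$-indexed tuples of its outputs. For $t=1,\dots,K-|L|$ and each $v\in\mathcal L_{t-1}$:
   - Let $W_J$ be the nodes of $V_t$ whose $v$-profile, computed without the items in $J$, equals $\lfloor x^{(t)}\log n\rfloor/\log n$.
   - Run LIST. Append each output to $v$ as coordinate $k_t$, and add the result to $\mathcal L_t$.
2. *Select.* Choose any $v$ in the final list that passes both tests below.
   - (i) The column frequencies of $v$ are within $\epsilon_n$ of $\pi$, and $|\hat R_l(v)|/n$ is within $\epsilon_n$ of $c_l$ for all $l\in L$.
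   - (ii) For every $k$, at least $s_k/(2\log n)$ nodes of $V_K$ are $k$-typical for $v$.
3. *Refine.* Label each node of $V_{K+1}$ by maximizing $f_k$ at its $v$-profile. Let $\hat u_k$ be the itemwise majority among those labeled $k$. Finally, label all $n$ nodes by maximizing $f_k$ at their $\hat u$-profiles. Output these labels and $\hat u$.

All lists have size $n^{o(1)}$, so the running time is polynomial.

### C. Performance proof

**Theorem 2.** *In the model of Definition 1, if $\Delta<0$ and $\mu<\mu^*$, Algorithm 1 achieves exact recovery.*

Throughout, we condition on features whose column frequencies are $\pi+O(n^{-c})$, which holds w.h.p. In particular, distinct features are at distance $\Omega(m)$.

**Lemma 3.** *W.h.p. the following holds simultaneously for all $\eta\ge0$, all permutations $\sigma$ of $L$, and all $v$. If $d(v_l,u_{\sigma(l)})\le\eta m$ for every $l\in L$, then*
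$$|\hat R_l(v)\,\triangle\,C_{\sigma(l)}|=O(\eta+1/\log n)\,n\qquad(l\in L).$$

*Proof.* For $i\in C_l$ and $l'\neq l$, the margin $\langle Y_i,u_l-u_{l'}\rangle$ has mean $\Omega(\log n)$ and variance $O(\log n)$. By Chebyshev's inequality and independence across nodes, w.h.p. all but $O(n/\log n)$ nodes lie in $V_*$, belong to a large community, and have all margins at least $c\log n$. Also, w.h.p. every item has at most $2np$ ratings.

Such a node can be misassigned only if it has $\Omega(\log n)$ ratings on the at most $K\eta m$ items where $v$ is wrong. Hence there are $O(np\cdot\eta m/\log n)=O(\eta n)$ of these misassigned nodes. ∎

**Lemma 4.** *Fix a fold $J$ and a set $W_J$ of $N$ nodes with given labels, chosen independently of their ratings on $J$ given those labels and $u$. Suppose $N_k\geq1$ of them have label $k$, and $N_k^2\ge n^cNm$. With probability $1-n^{-\Omega(1)}$, one of the sign vectors for $J$ differs from $u_k$ on at most $4|J|/\log^2n$ items.*

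*Proof.* Restrict all vectors to $J$. We have $\mathbb EM_J=\Sigma-Np^2\rho^2\,\mathrm{Id}$, where $\Sigma:=p^2\rho^2\sum_lN_lu_lu_l^\top$ is positive semidefinite of rank at most $K$.

Let $E:=M_J-\mathbb EM_J$. By [16, Thm. I], independent centered symmetric matrices $E_i$ of order at most $m$ satisfy
$$\mathbb E\Big\|\sum_iE_i\Big\|\le O(\log m)\Big(\Big\|\sum_i\mathbb EE_i^2\Big\|^{1/2}+\big(\mathbb E\max_i\|E_i\|^2\big)^{1/2}\Big).$$
If node $i$ has $t_i$ ratings on $J$, its summand $Z_i$ in $M_J$ satisfies $\|Z_i\|\le t_i$ and $Z_i^2\preceq t_i^2\operatorname{diag}(Y_{ij}^2)_{j\in J}$. Hence $\|\mathbb EZ_i^2\|=O(p\log^2n)$. Also $\mathbb E\max_it_i^2=O(\log^2n)$. The hypothesis implies $N\ge m$, so $\mathbb E\|E\|\le n^{o(1)}\sqrt{N/m}$.

Let $\Pi$ project onto the top $K$ eigenvectors of $M_J$, which are also those of $\Sigma+E$. For a unit vector $y$ with $\Pi y=0$, Weyl's inequality gives
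$$N_kp^2\rho^2\langle y,u_k\rangle^2\le y^\top\Sigma y\le\lambda_{K+1}(\Sigma+E)+\|E\|\le2\|E\|.$$
Therefore
$$\mathbb E\,\frac{\|u_k-\Pi u_k\|^2}{|J|}\le n^{o(1)}\frac{\sqrt{Nm}}{N_k}\le n^{-c/2+o(1)}.$$
By Markov's inequality, with probability $1-n^{-\Omega(1)}$ some net point is within $2/\log n$ of $u_k/\sqrt{|J|}$. Each wrong sign contributes at least $1/|J|$ to the squared distance. ∎

*Proof of Theorem 2.*

**A close candidate is listed (Step 1).** Call $v$ *close* if $d(v_k,u_k)\le m/\log n$ for all its coordinates. For $k\in L$, the batch $V_0$ w.h.p. has $N_k^2/N=n^{1-o(1)}$. By Lemma 4, $\mathcal L_0$ contains a close tuple w.h.p.

Suppose $\mathcal L_{t-1}$ contains one, and let $v$ be the first. Condition on the labels and ratings in $V_*$ and on the data used in earlier rounds. This fixes $v$. The nodes of $V_t$, with their labels, ratings and edges to $V_*$, remain independent.

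Write $A=A_{t-1}$. A fold has $o(m)$ items. By Lemma 3, a node with label $l$ therefore has mean $v$-profile $\nu_l^A+o(1)$, even without $J$. By Lemma 1, the number of nodes of $W_J$ with label $l$ is binomial with mean $n^{f_l^A(x^{(t)})+o(1)}$.

For $l=k_t$ this exponent is at least $\Psi(A)>0$. By the Chernoff and Markov inequalities, with probability $1-O(1/\log n)$,
$$N_{k_t}^2/N\ge n^{\Psi(A)-o(1)}\ge n^cm.$$
The selection of $W_J$ did not use the ratings of $V_t$ on $J$, so Lemma 4 applies. A union bound over the $B$ folds shows that $\mathcal L_t$ contains a close tuple w.h.p.

**Selection is correct (Step 2).** From here on we use only $\Delta<0$ and $\mu<\gamma_{\min}$.

A close tuple chosen without looking at $V_K$ passes (i) by Lemma 3. For this tuple, a node with label $k$ has mean profile $\nu_k+O(1/\log n)$ and coordinate variances $O(1/\log n)$. It is $k$-typical with probability $1-o(1)$, so (ii) holds w.h.p.

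We next show that w.h.p. *every* $v\in\{\pm1\}^{K\times m}$ passing both tests satisfies
$$d(v_k,u_{\sigma(k)})=O(\epsilon_nm)\quad\text{for all }k,\tag{4}$$
for some permutation $\sigma$ with $\gamma_{\sigma(k)}=\gamma_k$.

Condition on the labels and ratings in $V_*$. Let $P_{kl}(v)$ be the probability that a node of $V_K$ with label $l$ is $k$-typical for $v$. The number $Z$ of $k$-typical nodes in $V_K$ is binomial, with mean at most $\sum_ls_lP_{kl}(v)/\log n$. Since $\mathbb Ee^Z\le e^{2\mathbb EZ}$, we have $\Pr(Z>2\mathbb EZ+Km)\le e^{-Km}$. So w.h.p. $Z\le2\mathbb EZ+Km$ for all $K2^{Km}$ pairs $(k,v)$.

Now let $v$ pass both tests. As $m\log n=o(s_k)$, each $k$ has an index $l=\sigma(k)$ with
$$s_lP_{kl}(v)\ge s_k/(5K).\tag{5}$$
We proceed through the distinct exponents in decreasing order. Suppose $\sigma$ permutes the indices at each exponent above $\gamma_k$ and satisfies (4) on them. By (5), $\gamma_l\ge\gamma_k$.

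Assume $\gamma_l>\gamma_k$. Then $l=\sigma(k')$ for an earlier index $k'$ with $\gamma_{k'}=\gamma_l$, and all of $L$ has been treated. By (i) and Lemma 3, a node with label $l$ has mean $v$-profile $\nu_{k'}+o(1)$. Lemma 1 gives $s_lP_{kl}(v)\le n^{f_{k'}(\nu_k)+o(1)}$. But $f_k(\nu_k)=\gamma_k>\Delta$, so (1) forces $f_{k'}(\nu_k)\le\Delta<0$. This contradicts (5).

Hence $\gamma_l=\gamma_k$ and $P_{kl}(v)=\Omega(1)$. A $k$-typical node has $\langle Y_i,v_k\rangle=(r\rho+O(\epsilon_n))\log n$. For a node with label $l$, this inner product has mean $r\rho(1-2d(v_k,u_l)/m)\log n$ and variance at most $r\log n$. Chebyshev's inequality now gives (4) for $k$. By (i), the $v_k$ are pairwise $\Omega(m)$ apart, so $\sigma$ is injective at this exponent. The induction is complete.

**Refinement is exact (Step 3).** By (i), (4) and Lemma 3, for large $n$ the permutation $\sigma$ preserves $\pi$ and $(c_l)_{l\in L}$, as well as the exponents. The argument below is the same for each of the at most $K!$ such permutations, so take $\sigma$ to be the identity.

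The selected $v$ did not use the data of $V_{K+1}$, so Lemma 1 applies to that batch. If a node with label $k$ and profile $x$ is mislabeled, then $f_l(x)\ge f_k(x)$ for some $l\ne k$, and so $f_k(x)\le\Delta$. The expected number of such nodes is at most $n^{\Delta+o(1)}+o(1)=o(1)$.

Each item receives $n^{\gamma_k-\mu+o(1)}$ ratings in expectation from $C_k\cap V_{K+1}$. A Chernoff bound and a union bound give $\hat u=u$ w.h.p.

It remains to analyze the last labeling with the true $u$. For a node $i$, the sets $\hat R_l(u)\setminus\{i\}$ depend only on $u$ and the ratings of other nodes. Given $(C,u)$, they are independent of the edges and ratings of $i$. By Lemma 3, w.h.p. they differ from the $C_l$ in $o(n)$ nodes. The same first-moment bound therefore covers all $n$ nodes. ∎

Replacing Step 1 by the list of all $2^{Km}$ tuples proves the achievability part of Theorem 1.

## V. Computational Limit

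We now show that when the discovery process is stuck at $A$, polynomials learn asymptotically nothing about a column beyond what $u_A$ reveals.

**Theorem 3.** *In the model of Definition 1, let $L\subseteq A\subsetneq[K]$ satisfy $\Psi(A)<\mu$. Such a set exists whenever $\mu>\mu^*$. Fix $\varepsilon>0$, an item $j_0$ and a function $\phi:\{\pm1\}^K\to\mathbb R$. Uniformly over $A$-aided polynomials $F$ of degree $D\le m^{1-\varepsilon}$,*
$$\mathbb E\big(F-\phi(u(j_0))\big)^2\ \ge\ \mathbb E_{\omega\sim\pi}\operatorname{Var}\big(\phi(\omega)\mid\omega_A\big)-o(1).$$

**Remark 1.** For $\phi(\omega)=\sum_k\omega_k$, the conditional variance is positive by full support. This function is invariant under relabeling, so any exact recovery algorithm estimates it with mean squared error $o(1)$. The obstruction is therefore not caused by label symmetry.

### A. A certificate for dependent labels

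Consider a finite simple bipartite graph. Its vertices are *atoms* and *blocks*, and its edges are *slots*. One block $J_0$ is the root. Blocks carry independent variables $w_J$. Atoms carry states $z_i$ in a finite set containing $0$. The vector $z$ is independent of $w$, but its coordinates may be dependent.

Given $(z,w)$, the slots $e=(i,J)$ carry independent observations $\xi_e$. Each has density $1+h_e(z_i,w_J,\xi_e)$ with respect to a fixed law $Q_e$ on a finite set. We assume:

- **(H1)** $|h_e|\le H$, and $h_e=0$ when $z_i=0$. For each fixed $z_i$ and $\xi_e$, the average of $h_e$ over $w_J$ is zero.
- **(H2)** $\Pr(z_i\ne0\mid z_{-i})\le\lambda_i\Pr(z_i=0\mid z_{-i})$ for every atom $i$.

For a set $S$ of slots, let $\mathcal I(S)$ be the atoms it meets. Call $S$ *good* if it is nonempty and connected, meets $J_0$, and meets no other block exactly once.

**Lemma 5.** *Let $\varphi$ be a function of $w_{J_0}$ with mean zero and $|\varphi|\le1$. Let $F$ be a sum of functions, each depending on at most $D$ of the $\xi_e$. Then*
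$$\mathbb E[\varphi F]^2\le\Xi\cdot\mathbb E[F^2],\qquad \Xi:=\sum_{S\text{ good},\ |S|\le D}(2H)^{2|S|}\prod_{i\in\mathcal I(S)}\lambda_i^2 .$$

*Proof.* Write $h_S:=\prod_{e\in S}h_e$. Let $\mathbb E_Q$ denote expectation when $\xi\sim\bigotimes_eQ_e$ is independent of $(z,w)$. Expanding the density gives
$$\mathbb E[\varphi F]=\sum_St_S,\qquad t_S:=\mathbb E_Q[\varphi Fh_S].$$
Each $h_e$ has mean zero under $Q_e$, so $t_S=0$ if $|S|>D$. Averaging over a single $w_J$ shows that $t_S=0$ also if $S$ misses $J_0$ or meets another block exactly once.

A *piece* of $S$ is the set of all its slots at one atom of $\mathcal I(S)$. Write $S'\preceq S$ if $S'$ is a union of pieces of $S$. Let $\chi(S)=1$ if some $S'\preceq S$ is good, and $\chi(S)=0$ otherwise. If $t_S\ne0$, the component of $S$ containing $J_0$ is good, so $\chi(S)=1$.

Möbius inversion gives $\chi(S)=\sum_{S'\preceq S}\kappa_{S'}$, where
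$$\kappa_S:=\sum_{S'\preceq S}(-1)^{|\mathcal I(S)|-|\mathcal I(S')|}\chi(S'),\qquad|\kappa_S|\le2^{|S|}.$$
We claim that $\kappa_S=0$ unless $S$ is good. Clearly $\kappa_\emptyset=0$. Unions of good sets are good, so a nonempty $S$ that is not good has a piece lying in no good $S'\preceq S$. Adding or removing that piece does not change $\chi$, and the terms of $\kappa_S$ cancel in pairs. Consequently,
$$\mathbb E[\varphi F]=\sum_{S'}\chi(S')t_{S'}=\sum_{S\text{ good},\ |S|\le D}\kappa_S\sum_{S'\succeq S}t_{S'}.\tag{6}$$

Fix $S$ and write $\mathcal I=\mathcal I(S)$. The sets $S'\succeq S$ arise by adding arbitrary slots that do not meet $\mathcal I$. Thus
$$\sum_{S'\succeq S}t_{S'}=\mathbb E_Q\Big[\varphi Fh_S\prod_{e\text{ not meeting }\mathcal I}(1+h_e)\Big].$$
Only $h_S$ depends on $z_{\mathcal I}$ here. Replace it by its average $\bar h_S$ over $z_{\mathcal I}$ given $z_{-\mathcal I}$, with $w$ and $\xi$ held fixed. We may then insert the factor $\mathbf 1\{z_{\mathcal I}=0\}/\Pr(z_{\mathcal I}=0\mid z_{-\mathcal I})$, whose denominator is positive by (H2). On the event $z_{\mathcal I}=0$, the missing density factors equal one. Under the true law, therefore,
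$$\sum_{S'\succeq S}t_{S'}=\mathbb E[Fg_S],\qquad g_S:=\varphi\,\bar h_S\,\frac{\mathbf 1\{z_{\mathcal I}=0\}}{\Pr(z_{\mathcal I}=0\mid z_{-\mathcal I})}.$$

The product $h_S$ vanishes unless every state in $\mathcal I$ is nonzero. Applying (H2) to these atoms one at a time gives $|g_S|\le H^{|S|}\prod_{i\in\mathcal I}\lambda_i$.

Finally, the $g_S$ are orthogonal. For distinct $S,S'$, we may assume there is a slot $e=(i,J)\in S\setminus S'$. Where $g_S\ne0$ we have $z_i=0$, and then $\xi_e$ has law $Q_e$ given all other variables. The function $g_S$ has mean zero in $\xi_e$, while $g_{S'}$ does not depend on it. The lemma follows from (6) and Cauchy–Schwarz. ∎

The coefficients $\kappa_S$ grow only exponentially, whereas general cumulant bounds grow factorially. This is what permits degree $m^{1-\varepsilon}$.

### B. Proof of Theorem 3

We may assume $|\phi|\le\frac12$.

**Revealed information.** For each $\tau\in\{\pm1\}^A$, fix a multiset of $B$ columns extending $\tau$, in which $\omega$ occurs $B\pi(\omega\mid\omega_A=\tau)+O(1)$ times. A *$\tau$-block* is a set of $B$ items whose columns form this multiset. Choose uniformly a largest family of disjoint blocks, and call the uncovered items *leftover*. W.h.p. there are $(\pi(\omega_A=\tau)+o(1))m/B$ blocks of class $\tau$ and $O(m/B)$ leftover items. By symmetry, w.h.p. $j_0$ lies in a block, which we call $J_0$.

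Let $\mathcal W$ consist of:

- the graph $G$, the sets $R_l$ of Sec. III, and $u_A$;
- the blocks, and the columns and ratings of the leftover items;
- for every node and block, the numbers of $+1$ and $-1$ ratings.

Let $w_J$ be the arrangement of the columns within block $J$. Changing these arrangements affects neither the prior, nor the probability of choosing the family, nor the law of the revealed counts. Given $\mathcal W$, the $w_J$ are therefore independent and uniform, and they are independent of $C$.

A slot is a pair $e=(i,J)$ such that node $i$ rates some item of $J$. Let $\xi_e:=Y_{i,J}$, and let $Q_e$ be uniform on the vectors with the revealed counts. The coefficients of $F$ are determined by $\mathcal W$, so $F$ has the form required by Lemma 5.

Given $(\mathcal W,C,w)$, the $\xi_e$ are independent. The probability of a value of $\xi_e$ is proportional to $(1-\theta)/\theta$ raised to its number of agreements with $u_{C(i)}$. Its density $1+h_e$ thus lies in $[2/H,H/2]$, where
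$$H:=2\Big(\frac{1-\theta}{\theta}\Big)^B=n^{o(1)}.$$
Averaging over $w_J$ makes the law of $\xi_e$ uniform. If $C(i)\in A$, then $u_{C(i)}$ is constant on $J$, and $h_e=0$.

**Posterior odds.** Call a rating by node $i$ *regular* if it lies in a block and is the only rating by $i$ in that block. W.h.p. every node has at most $T\log n$ edges and ratings, for a constant $T$.

Moreover, w.h.p. every node has $o(\log n)$ irregular ratings. Its number of leftover ratings is binomial with mean $O(\log n/B)$, and so is $o(\log n)$ uniformly by a Chernoff bound. Its number of blocks with several ratings is binomial with mean $n^{-\mu+o(1)}$, and so is uniformly bounded.

For $i\in U$, let $x_i$ be the profile computed from the sets $R_l$ and the regular ratings. The summands over blocks are independent, so Lemma 1 applies with mean $\nu^A_{C(i)}$. Between labels $k$ and $l$, a revealed regular rating $y$ in a $\tau$-block has likelihood ratio $(1+O(1/B))\,\nu_k^A(\tau,y)/\nu_l^A(\tau,y)$. Each irregular rating contributes a bounded factor. By Lemma 2 and (3), w.h.p., uniformly in $i\in U$ and the other labels,
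$$\frac{\Pr(C(i)=k\mid\mathcal W,C_{-i})}{\Pr(C(i)=l\mid\mathcal W,C_{-i})}=n^{f_k^A(x_i)-f_l^A(x_i)+o(1)}.\tag{7}$$

**Atoms.** Put $g(x):=\max_{k\notin A}f_k^A(x)-\max_{l\in[K]}f_l^A(x)\le0$. The *reduced label* of a node is a special state $0$ if its label lies in $A$. Otherwise it is the label itself, regarded as a nonzero state. We form atoms in three ways.

- A node outside $U$ is one atom, with state $0$ and $\lambda_i=0$.
- A node of $U$ with $g(x_i)<0$ is one atom, whose state is its reduced label. By (7), (H2) holds with $\lambda_i=n^{g(x_i)+o(1)}$.
- A node of $U$ with $g(x_i)=0$ is split into one atom per slot. Each has an independent coin. Its state is $0$ with probability $1/H$, and is the reduced label otherwise.

In the third case, we replace $h_e$ by $h_e/(1-1/H)$ at nonzero states. This is still at least $-1$ and at most $H$, and averaging over the coin restores the original law. The coin gives (H2) with $\lambda=H$. Thus (H1) and (H2) hold for all atoms.

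Let $M$ be the sum of $\lambda^2$ over all atoms. Then $M\le n^{o(1)}\sum_{i\in U}n^{2g(x_i)}$. By Lemma 1, the expected number of nodes of $U$ with a given profile $x$ is at most $n^{\max_lf_l^A(x)+o(1)}$. By (2),
$$\max_lf_l^A(x)+2g(x)\le\Psi(A)<\mu.$$
Markov's inequality gives, w.h.p.,
$$\max\{M,D\}\le n^{-c}m.\tag{8}$$

**Counting good sets.** Let $\mathcal W_0$ be obtained from $\mathcal W$ by forgetting which block each slot meets. We keep the node, class $\tau$ and rating counts of each slot. The atoms, the numbers $\lambda_i$, and the high-probability events above are determined by $\mathcal W_0$. Fix a value for which these events hold.

Given $\mathcal W_0$, the class-$\tau$ slots of a node meet uniformly random distinct $\tau$-blocks, independently across nodes and classes. Any $\ell$ prescribed attachments therefore occur with probability at most $(O(B)/m)^\ell$.

Consider good sets with $\ell$ slots, $j$ atoms and $q$ non-root blocks. Connectivity gives $\ell\ge j+q$. The degree condition gives $\ell\ge2q+1$. Choose the atoms, then their slots, then the blocks, and then the attachments. The expected contribution to $\Xi$ is at most
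$$(2H)^{2\ell}\cdot\frac{M^j}{j!}\cdot(eT\log n)^\ell\cdot\frac{m^q}{q!}\cdot(q+1)^\ell\Big(\frac{O(B)}m\Big)^\ell .$$
Here we bounded the number of slot choices by $(ejT\log n/\ell)^\ell$ and used $j\le\ell$.

We have $q+1\le\ell$, and both $\ell^j/j!$ and $\ell^q/q!$ are at most $e^\ell$. For $\ell\le D$, (8) bounds the contribution by
$$n^{o(1)\ell}\Big(\frac Mm\Big)^j\Big(\frac\ell m\Big)^{\ell-j-q}\le n^{o(1)\ell-c(\ell-q)}\le n^{-c\ell/3}.$$
Summing over $j$, $q$ and $\ell$ gives $\mathbb E[\Xi\mid\mathcal W_0]\le\sum_{\ell\ge1}\ell^2n^{-c\ell/3}=o(1)$.

**The estimation error.** Subtract $\mathbb E[\phi(u(j_0))\mid\mathcal W]$ from $\phi(u(j_0))$ and from $F$, obtaining $\varphi$ and $F'$. Conditionally on $\mathcal W$, Lemma 5 gives
$$\mathbb E(F'-\varphi)^2\ge\mathbb E\varphi^2-2\sqrt{\Xi\,\mathbb EF'^2}+\mathbb EF'^2\ge\mathbb E\varphi^2-\Xi .$$
Given $\mathcal W$, the column $u(j_0)$ is uniform on the multiset of its block. Hence
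$$\mathbb E[\varphi^2\mid\mathcal W]=\operatorname{Var}_\pi\big(\phi(\omega)\mid\omega_A=u_A(j_0)\big)+o(1).$$
Average over $\mathcal W$, using the lower bound zero on the exceptional event. This proves the theorem. ∎

## VI. Examples

For real $t$, let
$$\mathrm{CH}_t(\nu,\nu'):=\sum_s\big(t\nu(s)+(1-t)\nu'(s)-\nu(s)^t\nu'(s)^{1-t}\big).$$
The function $tf_k^A+(1-t)f_l^A$ is concave by (3). Its maximum is $t\gamma_k+(1-t)\gamma_l-\mathrm{CH}_t(\nu_k^A,\nu_l^A)$. By the minimax theorem,
$$\Delta=\max_{k\ne l}\min_{0\le t\le1}\big\{t\gamma_k+(1-t)\gamma_l-\mathrm{CH}_t(\nu_k,\nu_l)\big\}.$$
When $\mu<\gamma_{\min}$, the threshold quantity of [1] converges in probability to $\Lambda=\min_{k\ne l}\mathrm{CH}_{1/2}(\nu_k,\nu_l)$. So $\Lambda>1$ implies $\Delta<0$. We use it only as a sufficient condition, since $t=\frac12$ need not be optimal for unequal sizes.

### A. Two communities

Let $K=2$, $\gamma_0=1$ and $\gamma_1=\gamma<1$. Let $\pi$ be invariant under a global sign flip, with $\pi(\omega_0\ne\omega_1)=\delta$. Then
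$$\Lambda=\tfrac12(\sqrt a-\sqrt b)^2+r\delta(\sqrt{1-\theta}-\sqrt\theta)^2 .$$
With only $u_0$ known, a profile reduces to the degree and the numbers of agreements and disagreements with $u_0$. The means for the two communities are
$$\bar\nu_0=\big(a,\ r(1-\theta),\ r\theta\big),\qquad\bar\nu_1=\big(b,\ r(1-\theta-\rho\delta),\ r(\theta+\rho\delta)\big).$$
Applying the minimax theorem to (2), and then taking $t=2$, gives
$$\mu^*=\min_{1\le t\le2}\big\{1-t(1-\gamma)-\mathrm{CH}_t(\bar\nu_1,\bar\nu_0)\big\}\le2\gamma-1+\frac{(a-b)^2}a+\frac{r\delta^2\rho^2}{\theta(1-\theta)}.\tag{9}$$
Thus orders $t\in[0,1]$ govern the information limit, while orders $t\in[1,2]$ govern the computational limit.

**Corollary 1.** *For every $\gamma\in(0,1)$ and $\Lambda_0>1$, there is a two-community model with $\gamma_1=\gamma$, $a>b$, $\Lambda\ge\Lambda_0$ and $\mu^*<\mu<\gamma$. Exact recovery is possible in this model, but Theorem 3 applies with $A=\{0\}$.*

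*Proof.* Fix $\theta$ and $\mu\in(\max\{0,2\gamma-1\},\gamma)$. Set $b=1$, $a=1+\delta$ and $r=\Lambda_0/(\delta(\sqrt{1-\theta}-\sqrt\theta)^2)$. Then $\Lambda\ge\Lambda_0$, and (9) gives $\mu^*\le2\gamma-1+O(\delta)$. Take $\delta$ to be a small constant. ∎

W.h.p. these instances satisfy every validity assumption of [1] except linear community size. In them, $O(\delta^{-1})\,n\log n$ ratings suffice for exact recovery. Consistent estimation by polynomials of degree $m^{1-\varepsilon}$ requires $\Omega(\delta^{-2})\,n\log n$ ratings.

### B. An extra community can remove the gap

Take $\gamma=0.5$, $\mu=0.45$, $\theta=0.1$, $\delta=0.01$, $r=300$, $a=5$ and $b=4$. Then $\Lambda>1.2$ and $\mu^*<0.42$, so this instance lies in the gap.

Now add a third community with $\gamma_2=0.9$. Obtain its feature from $-u_1$ by flipping each entry independently with a small constant probability $\eta$. All three pairs have $\mathrm{CH}_{1/2}>1$, so $\Delta<0$. Both $\Psi(\{0\})$ and $\Psi(\{0,1\})$ are at least $2\gamma_2-1=0.8$.

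As $\eta\to0$, the pair $(\omega_0,\omega_2)$ determines $\omega_1$. For small $\eta$, the profiles for $A=\{0,2\}$ therefore also have pairwise $\mathrm{CH}_{1/2}>1$. At $x=\nu_1^A$ this gives $f_1^A=0.5$ and $f_0^A,f_2^A<0$. Hence $\mu^*=0.5>\mu$, and Algorithm 1 recovers all three communities and their features in polynomial time.

## VII. Conclusion

We studied joint recovery for a fixed number of polynomially sized communities, at least one of them linear. Away from the boundary cases, we found the information limit, a polynomial-time algorithm for $\mu<\mu^*$, and a matching lower bound against polynomials of nearly linear degree. Under the low-degree heuristic, the size assumption $\Omega(n)$ in the algorithmic guarantee of [1] cannot be replaced by $\Omega(n^\gamma)$ for any $\gamma<1$.

Three questions remain open. The first is the behavior at $\mu=\mu^*$. The second is whether $\mu^*$ can be reached without knowing the parameters. The third is whether hardness above $\mu^*$ follows by reduction from a standard average-case assumption.
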